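\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Until}{\mathrel{\mathrm{U}}}
\newcommand{\Next}{\mathrm{X}}
\newcommand{\Event}{\mathrm{F}}
\newcommand{\Glob}{\mathrm{G}}
\newcommand{\LLL}{\mathrm{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\PSPACE}{\textnormal{\textsf{PSPACE}}}
\newcommand{\LTL}{LTL$_f$}
\newcommand{\ore}{\mathrm{R}^{\ell<\ell}_{\mathrm{sets}}}
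\newcommand{\orz}{\mathrm{R}^{\ell\le\ell}_{\mathrm{sets}}}
\newcommand{\orep}{\mathrm{R}^{\ell<\ell}_{\mathrm{paths}}}
\newcommand{\orzp}{\mathrm{R}^{\ell\le\ell}_{\mathrm{paths}}}
\newcommand{\ordp}{\mathrm{R}^{\ell<f}_{\mathrm{paths}}}
\newcommand{\CS}[1]{\textnormal{\textsc{Constrained-$#1$-Sync}}}
\newcommand{\CW}[1]{\textnormal{\textsc{Constrained-$#1$-Word}}}
\newcommand{\Sets}{\textnormal{\textsc{Sets}}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\bad}{\mathsf{bad}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\dec}{dec}

\title{A dichotomy for next-free \LTL{} model checking on sets,\\
and hardness for strongly connected automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Aa$ be a DFA, and let $\phi$ be a formula of LTL on finite traces whose atomic propositions are names of states. \LTL{} model checking on sets asks for a word such that the sequence of images of the whole state set under its prefixes satisfies $\phi$. \LTL{} model checking on paths asks for a word all of whose paths satisfy $\phi$. Ryzhikov and Wolf proved that these two problems, and their versions where the word has to be synchronizing, are \PSPACE{}-complete for some fixed formulas. We strengthen this in two ways. First, for model checking on sets without the synchronization requirement, we classify \emph{every} fixed formula without the next operator. Either the problem is solved by one explicit polynomial time test, or it is \PSPACE{}-complete over a constant-size alphabet. Second, we prove that each of the four problems is \PSPACE{}-complete for a suitable fixed formula even for strongly connected binary DFAs. For each traversal constraint of Ryzhikov and Wolf, we also answer their question whether strong connectivity and a constraint relation of constant size together give tractability. Of the eight non-trivial problems, two become solvable in polynomial time, and six remain \PSPACE{}-complete with at most two constraint pairs.
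\end{abstract}

\section{Introduction}

Suppose that we send commands to a deterministic finite automaton (DFA) without knowing its current state. The classical goal is to find a synchronizing word, after which the state is known. In applications such as orienting parts on a conveyor belt, it also matters what happens on the way: a lid that may have been opened has to be closed later. Wolf~\cite{Wolf} modeled such requirements by \emph{traversal constraints}, which prescribe the order of the first and last visits to certain states.

\paragraph*{Constraints on paths and on sets.}
Traversal constraints are special formulas of linear temporal logic on finite traces (\LTL{})~\cite{DGV}, and none of them uses the next operator. A formula can be imposed on every path labeled by the word (\emph{model checking on paths}), or on the sequence of sets of possible current states (\emph{model checking on sets}). Both problems have a \emph{synchronized} version, in which the word must also be synchronizing. This paper is about the source of their hardness: which formulas are hard, and does hardness need states that can be left forever?

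\paragraph*{Related work.}
Berlinkov, Ferens and Szyku{\l}a~\cite{BFS} showed that, for a set of states of constant size, one can decide in polynomial time if the image of some word avoids it. This is model checking on sets for the formula $\Event(\neg p_1\land\dots\land\neg p_k)$, and our algorithm is an adaptation of theirs. Vorel~\cite{Vorel} proved that subset synchronization and careful synchronization stay \PSPACE{}-complete for strongly connected binary automata. Kiefer and Ryzhikov~\cite{KR} obtained results of this kind for \textsf{NL}-complete problems. Complexity classifications are known for several classes of regular constraints on the synchronizing word itself~\cite{Fernau,Hoffmann}. There the constraint reads the letters, while here it observes only a few states.

\paragraph*{Existing results and our contributions.}
Wolf~\cite{Wolf} proved \PSPACE{}-completeness of synchronization under several traversal constraints. Bertrand, Francon and Markey~\cite{BFM} studied synchronized model checking on paths for arbitrary formulas. The closest work to ours is that of Ryzhikov and Wolf~\cite{RW}, whose statements we cite by their numbers in the arXiv version. They showed that all four problems are in \PSPACE{}, and that each is \PSPACE{}-hard for some fixed formula over a constant-size alphabet, with only names of states as propositions~\cite[Theorems 4.2 and 4.4]{RW}. The DFAs in these reductions are not strongly connected. They asked for tractable cases, suggested strongly connected DFAs with a constraint relation of constant size as a candidate, and left open the effect of restricting the modalities in model checking on sets.

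Our first result is a dichotomy for model checking on sets without the synchronization requirement (Theorem~\ref{thm:dichotomy}). We define a polynomial time \emph{pair test}, which only looks at which sets of states can be avoided at two consecutive moments. For every fixed next-free formula, either this test is correct on all DFAs, or the problem is \PSPACE{}-complete. Thus a single DFA on which the test errs is enough to prove hardness. This also gives an explicit list of the tractable problems (Corollary~\ref{cor:normal}).

Our second result is that all four problems are \PSPACE{}-complete for suitable fixed formulas even for strongly connected binary DFAs (Theorem~\ref{thm:sc-main}). For strongly connected DFAs we settle all traversal constraints, see Table~\ref{tab:results}, as well as the fragments $\LLL^+(\Event)$ and $\LLL^+(\Glob)$.

\begin{table}[ht]\centering\small
\begin{tabular}{llll}
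\toprule
Traversal relation & Word & Polynomial time & \PSPACE{}-complete, two letters\\
\midrule
$\ore$, $\orz$ & synchronizing & $|R|\le1$ & some fixed $R$ with $|R|=2$\\
$\ore$ & arbitrary & $|R|\le1$ & some fixed $R$ with $|R|=2$\\
$\ordp$ & synchronizing & $R$ empty & every other fixed $R$\\
$\orep$, $\orzp$ & arbitrary & $R$ empty or with a cycle & every other fixed $R$\\
$\orep$, $\orzp$ & synchronizing & every fixed $R$ & ---\\
\bottomrule
\end{tabular}
\caption{Traversal constraints for strongly connected DFAs, where $R$ is the irreflexive constraint relation. The problems in the last row are \NP{}-complete if $R$ is a part of the input. The entries for $\orep$ in that row follow from~\cite{Wolf,RW}.}\label{tab:results}
\end{table}

In particular, finding a word under constraints on $\orep$ is \PSPACE{}-complete, although finding a synchronizing one is \NP{}-complete~\cite[Theorem 5.7]{RW}. Unless $\NP=\PSPACE$, this relation is therefore an exception to the statement, made in the introduction of the arXiv version of~\cite{RW}, that the synchronization requirement does not affect the complexity.

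\section{Main definitions}\label{sec:defs}

A \emph{DFA} is a triple $\Aa=(Q,\Sigma,\delta)$ with a total transition function. It is \emph{binary} if $|\Sigma|=2$, and \emph{strongly connected} if its states are all reachable from each other. We write $q.w$ and $S.w$ for the images of a state and of a set under a word $w$, and $w[i]$ and $w[i..j]$ for the letters and factors of $w$. The word $w$ is \emph{synchronizing} if $|Q.w|=1$. While $w$ is read, the states in $Q.w[1..i]$ are \emph{active at time $i$}. All states are active at time $0$, and $\last(q)$ is the last time when $q$ is active. We often use the inclusion $Q.vw\subseteq Q.w$.

\subsection{\texorpdfstring{\LTL{}}{LTLf} model checking}

Formulas are built from atomic propositions by Boolean connectives and the operators $\Next,\Until,\Event,\Glob$, with the usual semantics on non-empty finite sequences~\cite{DGV}. A formula is \emph{next-free} if it does not contain $\Next$. For an operator $T$, the fragment $\LLL^+(T)$ consists of the formulas built from literals by $\land$, $\lor$ and $T$.

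Fix a formula $\phi$ over a finite non-empty set $P$ of propositions. In all input DFAs we have $P\subseteq Q$, and we call the states in $P$ \emph{named}. A proposition $p$ holds in a state $q$ if $q=p$, and in a set $S$ if $p\in S$.

\begin{problem*}
\textnormal{\textsc{Model checking on sets}} for $\phi$, denoted $\Sets(\phi)$\\
\textbf{Input:} A DFA $\Aa=(Q,\Sigma,\delta)$.\\
\textbf{Output:} Yes if the sequence $Q,\ Q.w[1],\ Q.w[1..2],\dots,\ Q.w$ satisfies $\phi$ for some word $w$.
\end{problem*}

\begin{problem*}
\textnormal{\textsc{Model checking on paths}} for $\phi$\\
\textbf{Input:} A DFA $\Aa=(Q,\Sigma,\delta)$.\\
\textbf{Output:} Yes if for some word $w$ all the paths $q,\ q.w[1],\dots,\ q.w$ with $q\in Q$ satisfy $\phi$.
\end{problem*}

The \emph{synchronized} versions allow only synchronizing words $w$. All four problems are in \PSPACE{}~\cite[Propositions 3.1 and 3.2]{RW}, so in our \PSPACE{}-completeness results we only prove hardness.

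Two sequences are \emph{stutter equivalent} if they become equal when each block of equal consecutive entries is replaced by one entry. It is a standard fact, proved by induction on the formula, that next-free formulas do not distinguish stutter equivalent sequences of valuations. The \emph{trace of a path} is its sequence of valuations. For sets it is more convenient to record what is missing: the \emph{trace} of a sequence $S_0,\dots,S_\ell$ of sets of states is $P\setminus S_0,\dots,P\setminus S_\ell$. The \emph{trace of a word} is the trace of its sequence of active sets. Let $L_\phi$ be the set of all sequences $H_0,\dots,H_k$ of subsets of $P$ such that $H_0=\emptyset$ and $P\setminus H_0,\dots,P\setminus H_k$ satisfies $\phi$. Then $\Sets(\phi)$ asks if the trace of some word is in $L_\phi$.

\subsection{Traversal relations}

We define the traversal relations of~\cite{Wolf,RW} by their translations to \LTL{} from~\cite[Section 2.2]{RW}. For distinct states $p,q$, consider the formulas
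\[
\ell<\ell:\ \Event(q\land\Glob\neg p),\qquad
\ell\le\ell:\ \Glob(p\to\Event q),\qquad
\ell<f:\ \Glob(\neg q\lor\Glob\neg p).
\]
The pair $(p,q)$ belongs to $\orep(w)$, $\orzp(w)$ or $\ordp(w)$ if every path labeled by $w$ satisfies the corresponding formula. It belongs to $\ore(w)$ or $\orz(w)$ if the sequence of active sets does, that is, if $\last(p)<\last(q)$ or $\last(p)\le\last(q)$ respectively.

A \emph{constraint relation} is an irreflexive relation $R$ on the states. For a traversal relation $\mathrm{T}$, the problem \CW{\mathrm{T}} asks for a word $w$ with $R\subseteq\mathrm{T}(w)$, and \CS{\mathrm{T}} asks for a synchronizing such word. The empty word solves \CW{\orz} and \CW{\ordp}, which leaves the eight problems of Table~\ref{tab:results}.

\section{Polynomial time upper bounds}\label{sec:p}

\paragraph*{The pair test.}
Let $H,H'\subseteq P$. We call $(H,H')$ \emph{avoidable} in $\Aa$ if there are $w\in\Sigma^*$ and $a\in\Sigma\cup\{\epsilon\}$ such that
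\[
Q.w\cap H=\emptyset\quad\text{and}\quad Q.wa\cap H'=\emptyset .
\]
The DFA $\Aa$ \emph{passes the pair test for $\phi$} if $L_\phi$ contains a sequence $H_0,\dots,H_k$ in which all the pairs $(H_{j-1},H_j)$ are avoidable. Different pairs may be avoided by unrelated words, and no state is ever required to be active. Clearly, every yes-instance of $\Sets(\phi)$ passes the test.

To perform the test we use words of minimum rank, following the algorithm for avoiding words in~\cite{BFS}.

\begin{lemma}\label{lem:rank}
Given a DFA, one can find in polynomial time a word $u$ such that $S=Q.u$ has the following property. For every word $v$ and state $p$, we have $p\notin S.v$ if and only if some $s\in S$ satisfies $s.v\ne p$ and $s.vu=p.u$.
\end{lemma}
\begin{proof}
Start with $u=\epsilon$. While two states of $Q.u$ can be merged by some word, find such a word by a search on pairs of states and append it to $u$. At the end, every word is injective on $S=Q.u$. Since $S.vu\subseteq S$, the word $vu$ permutes $S$. Hence exactly one $s\in S$ satisfies $s.vu=p.u$, and no other state of $S$ can be mapped to $p$ by $v$.
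\end{proof}

\begin{proposition}\label{prop:test}
For every fixed $\phi$, the pair test can be performed in polynomial time.
\end{proposition}
\begin{proof}
Take $u$ and $S$ from Lemma~\ref{lem:rank}. A pair $(H,H')$ is avoidable if and only if $S.v\cap H=\emptyset$ and $S.va\cap H'=\emptyset$ for some word $v$ and $a\in\Sigma\cup\{\epsilon\}$: take $v=w$ in one direction and $w=uv$ in the other. By the lemma, this is witnessed by the images under $v$ of a tuple of at most $2|P|$ states of $S$. It is thus a reachability question in the product of $2|P|$ copies of $\Aa$. The number of pairs is constant, and the outcome of the test depends only on which of them are avoidable.
\end{proof}

\paragraph*{Strongly connected DFAs.}
The following simple cases show that the lower bounds of Section~\ref{sec:sc} cannot be moved to smaller relations or to the other fragments.

\begin{proposition}\label{prop:easy}
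For strongly connected DFAs, the following problems are solvable in polynomial time:
\begin{enumerate}
\item \CS{\ore}, \CS{\orz} and \CW{\ore} with $|R|\le1$;
\item model checking on paths, synchronized or not, for a fixed formula in $\LLL^+(\Event)$;
\item non-synchronized model checking on paths and on sets for a fixed formula in $\LLL^+(\Glob)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $u$ and $S$ from Lemma~\ref{lem:rank}, constructed as in its proof. The DFA is synchronizing if and only if $|S|=1$.

1. The case $R=\emptyset$ is clear, so let $R=\{(p,q)\}$. A synchronizing DFA can be synchronized to $q$, which satisfies both constraints. The third problem amounts to finding $w$ with $q\in Q.w$ and $p\notin Q.w$. If $w$ is such a word and $s.w=q$, choose $w'$ with $s\in S.w'$ by strong connectivity. Then $v=w'w$ satisfies $q\in S.v$ and $p\notin S.v$. Conversely, every such $v$ gives the solution $uv$. By Lemma~\ref{lem:rank}, the existence of $v$ is a reachability question on pairs of states.

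2. It is necessary that from each state $s$ some path $\pi_s$ satisfies $\phi$, and this can be checked in polynomial time. It is also sufficient. Treat the states $s$ one by one, each time appending a word that brings the path started in $s$ back to $s$ and then follows $\pi_s$. The formula $\phi$ is a positive combination of literals, which depend only on $s$, and of formulas $\Event\psi\in\LLL^+(\Event)$, which stay true when a path is extended on either side. For the synchronized version, append a synchronizing word if there is one.

3. Formulas in $\LLL^+(\Glob)$ stay true on non-empty prefixes, so it is enough to try the empty word.
\end{proof}

\section{\texorpdfstring{\PSPACE{}}{PSPACE}-complete constraints}\label{sec:hard}

All our reductions start from the following problem, which is \PSPACE{}-complete over a binary alphabet $\Gamma$~\cite{Kozen}.

\begin{problem*}
\textnormal{\textsc{Finite Automata Intersection}}\\
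\textbf{Input:} DFA acceptors $\DD_i=(V_i,\Gamma,\delta_i,s_i,F_i)$ for $1\le i\le m$.\\
\textbf{Output:} Yes if they accept a common word.
\end{problem*}

We may assume that $m\ge2$, that all states of $\DD_i$ are reachable from $s_i$, and that each $\DD_i$ accepts some word and rejects some word. Let $V$ and $F$ be the disjoint unions of the sets $V_i$ and $F_i$. As in~\cite[Theorem 4.3]{RW}, we use a restart letter $r$ which maps each $V_i$ to $s_i$, and test letters which check acceptance. Note that every $v\in(\Gamma\cup\{r\})^*$ maps each $s_i$ to $s_i.u$, where $u$ is the longest suffix of $v$ in $\Gamma^*$.

To get binary DFAs we adapt a standard encoding, see~\cite[Lemma 6]{Vorel} and~\cite{BFS}. That encoding makes several copies of every state, which is not possible for a named state. We therefore make the named states \emph{blind}, meaning that all letters send such a state to the same state.

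\begin{lemma}\label{lem:binary}
Let $\Aa=(Q,\Sigma,\delta)$ be a DFA with $|Q|\ge2$ in which every state has an incoming transition and all named states are blind. One can construct in polynomial time a DFA $\Aa'$ over $\{a,b\}$ with the same named states, strongly connected if $\Aa$ is, such that the following holds for a surjection $\dec\colon\{a,b\}^*\to\Sigma^*$ and all $v\in\{a,b\}^*$, where $w=\dec(v)$.
\begin{enumerate}
\item The traces of $v$ in $\Aa'$ and of $w$ in $\Aa$ are stutter equivalent, and $v$ is synchronizing if and only if $w$ is.
\item Up to stuttering, the trace of each path labeled by $w$ is a suffix of the trace of a path labeled by $v$.
\item Up to stuttering, the trace of each path labeled by $v$ is the trace of a path labeled by $cw$ for some $c\in\Sigma\cup\{\epsilon\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma=\{c_j\mid j\in\mathbb Z_s\}$. The states of $\Aa'$ are the pairs in $Q\times\mathbb Z_s$, where for a named state $p$ all pairs $(p,j)$ are identified with $p$. Put $(x,j).b=(x,j+1)$ and $(x,j).a=(x.c_j,0)$. This is well defined since named states are blind, and it preserves strong connectivity. Put $\dec(b^j)=\epsilon$ and
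\[
\dec(b^{j_0}a\,b^{j_1}a\cdots b^{j_n}a\,b^{j})=c_{j_1}\cdots c_{j_n},
\]
with indices modulo $s$. The letter $b$ is a permutation fixing the named states. The first $a$ moves each path along one transition of $\Aa$. Since every state has an incoming transition, the active set after it is exactly $Q\times\{0\}$. From then on, each factor $b^ja$ acts on $Q\times\{0\}$ as $c_j$ acts on $Q$. The three claims follow.
\end{proof}

\subsection{Next-free formulas on sets}\label{sec:dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let $\phi$ be a fixed next-free \LTL{} formula. If every DFA that passes the pair test for $\phi$ is a yes-instance of $\Sets(\phi)$, then $\Sets(\phi)$ is solvable in polynomial time. Otherwise, $\Sets(\phi)$ is \PSPACE{}-complete, even over an alphabet whose size depends only on $\phi$.
\end{theorem}

In this subsection, yes- and no-instances refer to $\Sets(\phi)$. The pair test ignores two things: that some states are active, and that its pairs should be realized one right after another. We show that if either of them ever matters, then the problem is hard. Lemmas~\ref{lem:perturbed} and~\ref{lem:dominated} deal with the first, and Lemma~\ref{lem:ring} with the second.

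A \emph{perturbed run} of $\Aa$ on a word $a_1\cdots a_\ell$ is a sequence $S_0=Q,S_1,\dots,S_\ell$ of sets of states with $S_{i-1}.a_i\subseteq S_i$ for all $i$. In other words, additional states may be activated at any time.

\begin{lemma}\label{lem:perturbed}
If some no-instance has a perturbed run with trace in $L_\phi$, then $\Sets(\phi)$ is \PSPACE{}-hard over a constant-size alphabet.
\end{lemma}
\begin{proof}
The idea is to supply the additional states by delay lines. The lines needed for the given run turn the DFA into a yes-instance. Adding all possible lines turns it back into a no-instance, since they only prolong the initial situation where everything is active. So there is one line that changes the answer, and we let the acceptors decide whether it is present.

Let $\Aa$ be the no-instance, and let $S_0,\dots,S_\ell$ be the perturbed run on $a_1\cdots a_\ell$. Then $\ell\ge1$. Fix $q_0\in Q$. For $J\subseteq\{1,\dots,\ell\}\times Q$, define a DFA $\Aa_J$ over distinct letters $b_1,\dots,b_\ell$. It contains $Q$, on which $b_k$ acts as $a_k$. For each $(i,q)\in J$ it also contains a \emph{line} of new states $(i,q,j)$ with \emph{positions} $0\le j<i$, where
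\[
(i,q,j).b_k=\begin{cases}
(i,q,j+1)&\text{if }k=j+1<i,\\
q&\text{if }k=j+1=i,\\
q_0.a_k&\text{if }k\ne j+1.
\end{cases}
\]

Let $J_0=\{(i,q)\mid 1\le i\le\ell,\ q\in S_i\}$. By induction on $k\ge1$, the active states of $\Aa_{J_0}$ after $b_1\cdots b_k$ are those of $S_k$ and the line states in position $k$. Hence $\Aa_{J_0}$ is a yes-instance.

Let $J_1=\{1,\dots,\ell\}\times Q$. Write a non-empty word as $b_{j+1}b_{j+2}\cdots b_e\,v$, where $e>j$ and $v$ does not start with $b_{e+1}$. In $\Aa_{J_1}$, all of $Q$ is active after each letter $b_i$ of this prefix, because the path from $(i,q,j)$ arrives in $q$. After the prefix, all active line states are in position $e$. So the first letter $b_k$ of $v$ sends them to $q_0.a_k\in Q.a_k$, and from then on $\Aa_{J_1}$ behaves as $\Aa$ started in $Q$. Every trace of $\Aa_{J_1}$ is thus stutter equivalent to a trace of $\Aa$, and $\Aa_{J_1}$ is a no-instance.

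Adding lines one at a time, we find $J\supseteq J_0$ and $J'=J\cup\{(i,q)\}$ such that $\Aa_J$ is a yes-instance and $\Aa_{J'}$ is not. Choose $g\in S_i$, so that $(i,g)\in J$. All these objects are fixed, and do not depend on the input of the reduction.

Given $\DD_1,\dots,\DD_m$, construct $\BB$ by adding to $\Aa_J$ the states $(j,x)$ with $0\le j<i$ and $x\in V$, and the letters of $\Gamma\cup\{r\}$. These letters fix the states of $\Aa_J$ and act on the second component of $(j,x)$. The letter $b_k$ sends $(j,x)$ to $(j+1,x)$ if $k=j+1<i$, and to $q_0.a_k$ if $k\ne j+1$. If $k=j+1=i$, it sends $(j,x)$ to $g$ when $x\in F$, and to $q$ otherwise.

Assume that the acceptors have a common word $u$. After $ru$, all states of $\Aa_J$ are active, and all active states $(j,x)$ have $x\in F$. Under the letters $b_k$, the new states then only duplicate the line $(i,g)$. So $ru$ followed by a solution for $\Aa_J$ is a solution for $\BB$.

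Assume that there is no common word. Take any word $v$, and let $v'$ and $v''$ be its projections to $\{b_1,\dots,b_\ell\}$ and $\Gamma\cup\{r\}$. After $v$, the state $(j,x)$ is active if and only if $x\in V.v''$ and $(i,q,j)$ is active in $\Aa_{J'}$ after $v'$. The set $V.v''$ contains $s_1.u,\dots,s_m.u$ for one word $u$, and hence a state outside $F$. Consequently, the new states deliver to $Q$ everything that the line $(i,q)$ delivers in $\Aa_{J'}$. In addition they can deliver $g$, but only when the line $(i,g)$ does so too. By induction on $|v|$, the same states of $Q$ are active in $\BB$ after $v$ and in $\Aa_{J'}$ after $v'$. The two traces are stutter equivalent, so $\BB$ is a no-instance.
\end{proof}

A sequence $K_0,\dots,K_\ell$ of subsets of $P$ is \emph{dominated} by $H_0,\dots,H_\ell$ if $K_i\subseteq H_i$ for all $i$. A sequence dominated by a trace of $\Aa$ need not be the trace of a perturbed run of $\Aa$, since an added state keeps moving and can enter other named states. We get around this by passing to a different DFA. An \emph{identity letter} is a letter that fixes all states.

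\begin{lemma}\label{lem:dominated}
Let $\Aa$ be a no-instance with an identity letter. If the trace of some word in $\Aa$ dominates a sequence from $L_\phi$, then some no-instance has a perturbed run with trace in $L_\phi$.
\end{lemma}
\begin{proof}
Let $K_0,\dots,K_\ell\in L_\phi$ be dominated by the trace of $a_1\cdots a_\ell$, so $\ell\ge1$. We may assume that $\Aa$ itself has no perturbed run with trace in $L_\phi$.

We construct a DFA $\BB$ over $\Sigma$ with a separate component for every $p\in P$. It has $\ell$ layers arranged in a cycle. Layer $0$ consists of $p$ and an unnamed state $\bar p$, both of which have the outgoing transitions of $(p,\epsilon)$ below. For $0<j<\ell$, layer $j$ consists of the states $(p,u)$ with $u\in\Sigma^j$. Put
\[
(p,u).a=\begin{cases}
(p,ua)&\text{if }|ua|<\ell,\\
p&\text{if }|ua|=\ell\text{ and }p\in Q.ua\text{ in }\Aa,\\
\bar p&\text{otherwise.}
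\end{cases}
\]

We claim that $p$ is active in $\BB$ after a word $v$ if and only if $p\in Q.\tilde v$ in $\Aa$, where $\tilde v$ is the suffix of $v$ of length $\min(\ell,|v|)$. Each layer contains an active state at all times. If $|v|\ge\ell$, the paths entering layer $0$ have recorded exactly $\tilde v$. If $0<|v|<\ell$, they have recorded all words $uv$ with $|u|=\ell-|v|$. In that case $Q.uv\subseteq Q.v$, with equality if $u$ consists of identity letters. The case $v=\epsilon$ is trivial, so the claim holds.

As $v$ ranges over the prefixes of a word, the sets $Q.\tilde v$ form a perturbed run of $\Aa$, since dropping the first letter of a word can only enlarge its image. Hence $\BB$ is a no-instance.

Now read $a_1\cdots a_\ell$ in $\BB$, and at each time $i\ge1$ add the states of $P\setminus K_i$. An added state needs $\ell$ steps to return to layer $0$, so it has no further effect on the trace. By the claim and by domination, no state of $K_i$ is active at time $i$. This perturbed run of $\BB$ has trace $K_0,\dots,K_\ell$.
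\end{proof}

\begin{lemma}\label{lem:ring}
Fix subsets $H_0=\emptyset,H_1,\dots,H_k$ of $P$ with $k\ge1$. Given $\DD_1,\dots,\DD_m$, one can construct in polynomial time a DFA $\BB$ satisfying the assumptions of Lemma~\ref{lem:binary} such that:
\begin{enumerate}
\item if the acceptors have a common word, then the trace of some word is stutter equivalent to $H_0,\dots,H_k$;
\item otherwise, in the trace of any word, each factor without the entry $\emptyset$ is dominated by a sequence $H_{j-1}^{\,x}H_j^{\,y}$ with $1\le j\le k$ and $x,y\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The idea is that each letter announces a set $H_j$, and a word can only pass through the whole phase $j$ by presenting a common word. Any mistake activates all named states simultaneously.

The alphabet is $\Delta=\{0,\dots,k\}\times(\Gamma\cup\{r,t_0,\dots,t_m\})$, and the first component of a letter is its \emph{tag}. A \emph{$j$-block} is a word $r\,u\,t_0\cdots t_m$ with $u\in\Gamma^*$, all of whose letters are given the tag $j$. A word of length two is \emph{legal} if it occurs in a block or equals $(j,t_m)(j+1,r)$ for some $j$.

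For every $p\in P$ there is a separate component with layers indexed by $\mathbb Z_{m+1}$. Layer $i$ consists of the states $(i,x,\alpha)$, where $x\in V\cup\{\idle\}$ is the \emph{content} and $\alpha\in\Delta$. Layer $0$ also contains $p$, which is blind and goes to $(1,\idle,\alpha_0)$ for a fixed $\alpha_0\in\Delta$. A letter $\beta=(j,c)$ sends $(i,x,\alpha)$ to $(i+1,x',\beta)$, where
\[
x'=\begin{cases}
s_i&\text{if }c=r\text{ and }i\ne0,\\
\idle&\text{if }c=r\text{ and }i=0,\\
x.c&\text{if }c\in\Gamma\text{ and }x\in V,\\
x&\text{otherwise.}
\end{cases}
\]
The exception is that $\beta$ sends $(m,x,\alpha)$ to $p$ if
\[
\text{(a) }p\notin H_j,\qquad\text{or (b) }\alpha\beta\text{ is not legal},\qquad
\text{or (c) }c\in\{t_0,\dots,t_m\}\text{ and }x\in V\setminus F.
\]
We keep only the states reachable from $p$. Since $H_0=\emptyset$, letters with tag $0$ lead every state to $p$. So every remaining state has an incoming transition, and no layer is empty. As the layers are permuted cyclically, each of them contains an active state at all times. Since $m\ge2$, at each positive time the active states of layer $m$ store the letter that was read last.

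Let $u$ be a common word, and read the blocks built from $u$ with tags $0,\dots,k$ in this order. If $p\notin H_j$, then $p$ is active after every letter of the $j$-block by (a). If $p\in H_j$, then $j\ge1$, and neither (a) nor (b) applies during this block. After its prefix $ru$ every active content is $\idle$ or accepting, so (c) does not apply either. This proves the first statement.

Assume that there is no common word, and consider an interval of times at which all entries of the trace are non-empty. By (a), each entry is contained in $H_j$, where $j$ is the tag of the letter just read. By (b), any two consecutive letters read at these times form a legal word. So it is enough to show that these letters do not have three different tags.

If they do, then they contain a whole $j$-block $r\,u\,t_0\cdots t_m$ together with the letter before it. Let $\DD_i$ reject $u$, and let $p\in H_j$. In the component of $p$, take a path which is in layer $i$ just before the block. Conditions (a) and (b) do not apply during the block, so after $ru$ this path has the content $s_i.u\notin F$. Exactly one of the letters $t_0,\dots,t_m$ moves it from layer $m$ to layer $0$, and by (c) it then enters $p$. The time at which this happens is the same for all $p\in H_j$. The entry of the trace at that time is $\emptyset$, a contradiction.
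\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The first statement follows from Proposition~\ref{prop:test}. For the second, let $\Aa$ be a no-instance that passes the test with a sequence $H_0,\dots,H_k\in L_\phi$. Then $k\ge1$, since otherwise the empty word is a solution. Add an identity letter $\iota$ to $\Aa$. By stutter invariance it remains a no-instance. If a trace of $\Aa$ dominates a sequence from $L_\phi$, we are done by Lemmas~\ref{lem:dominated} and~\ref{lem:perturbed}. So assume that no trace of $\Aa$ does.

We show that the construction of Lemma~\ref{lem:ring} is then a reduction. If the acceptors have a common word, $\BB$ is a yes-instance. Otherwise, take the trace $\tau$ of any word in $\BB$, and let $\sigma_1,\dots,\sigma_n$ be its maximal non-empty factors without $\emptyset$. Each $\sigma_i$ is dominated by some $H_{j-1}^{\,x}H_j^{\,y}$. Let $w$ and $a$ witness that $(H_{j-1},H_j)$ is avoidable in $\Aa$, where $a=\iota$ replaces $a=\epsilon$. Put
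\[
v_i=\iota\,w\,\iota^x\,a\,\iota^{y-1},
\]
omitting $a\,\iota^{y-1}$ if $y=0$. Whatever was read before, the entries produced by the letters of $v_i$ in $\Aa$ dominate $\emptyset^{|w|+1}\sigma_i$. Consider the word $v_1\cdots v_n$, followed by $\iota$ if $\tau$ ends with $\emptyset$. Its trace dominates a sequence stutter equivalent to $\tau$. Hence $\tau\notin L_\phi$, and $\BB$ is a no-instance. Finally, Lemma~\ref{lem:binary} makes $\BB$ binary without changing the answer.
\end{proof}

For $H,H'\subseteq P$, put $\nu_H=\bigwedge_{p\in H}\neg p$ and $\theta_{H,H'}=\Event(\nu_H\land(\nu_H\Until\nu_{H'}))$.

\begin{corollary}\label{cor:normal}
Let $\phi$ be next-free. Then $\Sets(\phi)$ is \PSPACE{}-complete, or it has the same yes-instances as $\Sets(\psi)$ for a positive Boolean combination $\psi$, possibly constant, of formulas $\theta_{H,H'}$. For every such $\psi$, the problem $\Sets(\psi)$ is solvable in polynomial time.
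\end{corollary}
\begin{proof}
Some word satisfies $\theta_{H,H'}$ on sets if and only if $(H,H')$ is avoidable. A concatenation of such words satisfies the formulas of all avoidable pairs at once. Hence the problems $\Sets(\psi)$ are exactly the monotone Boolean functions of the set of avoidable pairs. The pair test is such a function, and the set of avoidable pairs is computed in the proof of Proposition~\ref{prop:test}.
\end{proof}

\begin{example}
Consider the one-letter DFA that sends all states to an unnamed sink. All pairs are avoidable in it, and its traces are $\emptyset,P,\dots,P$. So it passes the pair test for $\Event(\neg p\land\Event p)$ and for $\Event(q\land\Glob\neg p)$, and it is a no-instance for both. Hence both problems are \PSPACE{}-complete. The first formula has a single proposition. The second shows that, for arbitrary DFAs, \CW{\ore} is hard already for $|R|=1$, where~\cite[Theorem 4.1]{RW} has $|R|=2$.
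\end{example}

\subsection{Strongly connected DFAs}\label{sec:sc}

The DFAs constructed so far need not be strongly connected. By the last example and Proposition~\ref{prop:easy}, some hard formulas do become easy in the strongly connected case. We now give two constructions for this case. In the first one, as in~\cite{Vorel}, strong connectivity comes from additional letters that are of no help to a solution.

\begin{theorem}\label{thm:sc-sync}
The following problems are \PSPACE{}-complete for strongly connected binary DFAs:
\begin{enumerate}
\item \CS{\ordp} for every fixed non-empty $R$;
\item \CS{\orz} for $R=\{(p,y),(p,y')\}$;
\item \CS{\ore} and \CW{\ore} for $R=\{(p,z),(p,z')\}$;
\item model checking on sets, synchronized or not, for $\Event(z\land z'\land\neg p)$;
\item synchronized model checking on sets for $\Glob(\neg n\lor(q\land y))$.
\end{enumerate}
\end{theorem}
\begin{proof}
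For the first item, choose $(p,q)\in R$, and let $P'$ be the set of all states other than $p$ that occur in $R$. For the other items let $P'=\{q\}$. We construct a DFA $\BB$ whose states are those of $V$ and $P'$ together with
\[
e_1,\dots,e_m,\quad d,d',y,y',z,z',\quad f,g,n,p,\quad h_0,h_1,h_2 .
\]
Its letters are those of $\Gamma\cup\{r,t\}$ and a \emph{return letter} $\rho_x$ for each $x\in P'\cup\{d,d',e_1,\dots,e_m\}$. The following arrows give the transitions of blind states:
\[
e_i\to s_i,\qquad y\to z\to f,\qquad y'\to z'\to f,\qquad n\to p\to h_0,\qquad x\to g\ \text{ for }x\in P'.
\]
The remaining transitions are as follows.
\[
\begin{array}{c|cccc}
 & c\in\Gamma & r & t & \rho_x\\ \hline
s\in V_i & s.c & s_i & f\text{ if }s\in F,\ n\text{ otherwise} & n\\
d & d & d & y & p\\
d' & d' & d' & y' & p\\
g & g & g & f & p\\
f & f & p & f & p\\
h_0 & h_0 & g & h_0 & h_1\\
h_1 & h_0 & g & h_0 & h_2\\
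h_2 & h_0 & g & h_0 & x
\end{array}
\]
Every state can reach $h_0$, we have $h_0.\rho_x^3=x$, and every state is reachable from one of these states $x$. So $\BB$ is strongly connected. All states named in the theorem are blind.

Assume that $u$ is a common word, and let $w=r^5ut^3$. The active sets after $r^5$, $r^5ut$, $r^5ut^2$ and $w$ are
\[
\{s_1,\dots,s_m,d,d',g\},\qquad\{f,y,y'\},\qquad\{f,z,z'\},\qquad\{f\}.
\]
Moreover, $\last(p)=3$ and $\last(n)=0$. So $w$ is synchronizing and solves items 2--5. For item 1, let $c$ be any letter or $\epsilon$. A path labeled by $cw$ can be in $P'$ only at time $0$, or at time $1$ coming from $h_2$. Afterwards it stays in $\{g,f\}$. Hence no path visits two different states occurring in $R$, and $R\subseteq\ordp(cw)$.

In the other direction, we derive a common word from a solution $w$ of each item.

\emph{Item 1.} Write $w=cw'$ for a letter $c$. After $c$, all the states $s_i$ are active, and the path from $q$ is in $g$. This path never visits $p$. So $w'$ contains no return letter, and no $r$ after its first $t$. It does contain $t$, since otherwise $s_1$ and $g$ are not merged. Just before the first $t$ of $w'$, the states $s_1.u,\dots,s_m.u$ are active for some $u\in\Gamma^*$. If one of them is not in $F$, its path stays in $\{n,p,h_0\}$ from then on, while the path from $q$ stays in $f$. As $w$ is synchronizing, $u$ is a common word.

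\emph{Item 5.} The state $q$ is entered only by $\rho_q$, and $y$ only by $t$. So $n$ is not active at any positive time. Since $w$ merges $s_1$ and $g$, it contains a letter outside $\Gamma\cup\{r\}$. The first such letter does not activate $n$. Hence it is $t$, and the states $s_1.u,\dots,s_m.u$ active before it are all in $F$.

\emph{Items 2--4.} We first prove the following claim.
\begin{quote}
Suppose that $y$ and $y'$ are active at positive times $i$ and $i'$ respectively, and $\last(p)\le\min(i,i')<|w|$. Then there is a common word.
\end{quote}
By symmetry let $i\le i'$. We have $w[i]=w[i']=t$, the state $d$ is active at time $i-1$, and $d'$ is active at time $i'-1$. Suppose that $w[1..i']$ contains a return letter, and let $l$ be the position of the last one. Return letters send $d$ and $d'$ to $p$, and only return letters enter $d$ or $d'$ from another state. Therefore $w[l]=\rho_{d'}$, the state $h_2$ is active at time $l-1$, and $d$ is not active at times $l,\dots,i'$. It follows that $l>i$. Neither $h_1$ nor $h_2$ is active at time $i$, so $l\ge i+3$. The path which is in $y$ at time $i$ is in $f$ at time $i+2$. It leaves $f$ by time $l$, and it can only go to $p$. This contradicts $\last(p)\le i$.

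So $w[1..i']$ has no return letter. As $d$ is still active at time $i-1$, the letter $w[i]$ is the first $t$ in $w$. Since $i<|w|$ and $p$ is not active at time $i+1$, the state $n$ is not active at time $i$. Hence the states $s_1.u,\dots,s_m.u$ active at time $i-1$ are all in $F$. This proves the claim.

In items 2 and 3, the word $w$ is non-empty, so $\last(p)\ge1$ because of the path from $n$. For item 2, apply the claim with $i=\last(y)$ and $i'=\last(y')$. These are not both equal to $|w|$, since $w$ is synchronizing. For item 3, apply it with $i=\last(z)-1$ and $i'=\last(z')-1$, which does not need $w$ to be synchronizing. For item 4, cut $w$ at a time where $z\land z'\land\neg p$ holds, and use item 3.

It remains to apply Lemma~\ref{lem:binary}. Its first statement covers items 2--5. For item 1, one direction follows from its second statement, because $\Glob(\neg q\lor\Glob\neg p)$ is preserved by suffixes. The other follows from its third statement, because we verified the constraints for all words $cw$.
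\end{proof}

For constraints on last visits on paths we need a different idea, since in a synchronizing strongly connected DFA all paths can be merged first and repaired afterwards. Cyclically permuted layers prevent this.

\begin{theorem}\label{thm:sc-paths}
Fix a constraint relation $R$. If $R$ is non-empty and acyclic, then \CW{\orep} and \CW{\orzp} are \PSPACE{}-complete for strongly connected binary DFAs. Otherwise both problems are trivial.
\end{theorem}
\begin{proof}
If $R$ is empty, every word is a solution. If $R$ has a cycle, then no path starting in a state of this cycle satisfies the constraints. So let $R$ be non-empty and acyclic. Choose $(p,q)\in R$ such that $p$ is not the second element of any pair. List the states other than $p$ that occur in $R$ as $q_0,\dots,q_{k-1}$, in an order compatible with $R$.

The idea is that getting from $p$ to $q$ requires presenting a word to the acceptors, while a rejection sends some path to $p$. Thus the word presented last cannot be rejected.

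Formally, let $N=m+k$. The DFA $\BB$ has the letters of $\Gamma\cup\{r,t\}$ and layers indexed by $\mathbb Z_N$. Layer $i$ consists of the states $(i,x)$ with content $x\in V\cup\{\idle,\bad\}\cup\{0,\dots,N\}$. We put $p=(0,\bad)$ and $q_0=(0,N)$, and for $0<j<k$ we add $q_j$ to layer $j$. The named states are blind:
\[
p\to(1,\idle),\qquad q_0\to q_1\to\dots\to q_{k-1}\to(k,\idle).
\]
Every other state $(i,x)$ goes to $(i+1,x')$, with $x'$ given by the table below. There $\hat s_i=s_{i-k+1}$ for $k\le i<N$, and $\hat s_i=s_1$ for $0\le i<k$.
\[
\begin{array}{c|ccc}
x & c\in\Gamma & r & t\\ \hline
x\in V & x.c & \hat s_i & 0\text{ if }x\in F,\ \bad\text{ otherwise}\\
x\in\{0,\dots,N\} & \idle & \hat s_i & \min(x+1,N)\\
\idle & \idle & \hat s_i & \idle\\
\bad & \bad & \bad & \bad
\end{array}
\]
Every state reaches $(0,\idle)$ by a power of $t$. We keep only the states reachable from $(0,\idle)$, which makes $\BB$ strongly connected. All named states are kept, since $\DD_1$ accepts some word and rejects some word. Each layer contains an active state at all times.

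Let $u$ be a common word, and take $w=r^{N+1}ut^{3N}$. After $r^{N+1}$, the content of every path is one of $s_1,\dots,s_m$. After $ut$ it is $0$, and after $N$ more letters it is $N$. During the suffix $t^{3N}$, every path thus visits $q_0,\dots,q_{k-1}$ once, in this order, and visits no other named state. Hence $R\subseteq\orep(w)\subseteq\orzp(w)$.

In the other direction, assume that $(p,q)\in\orzp(w)$. Call an occurrence in $w$ of a factor $r\,u\,t^{N+1}$ with $u\in\Gamma^*$ a \emph{test}. To get from $p$ to $q$, a path has to pass through $q_0$. Its content therefore has to change from $\idle$ to $N$, which by the table requires reading a whole test. So every visit of a path to $p$ is followed by a test. In particular, $w$ contains a test. Take the one that starts last, and suppose that its word $u$ is rejected by $\DD_i$. Consider a path which is in layer $k+i-1$ just before this test. This layer has no named states. If the content of the path is $\bad$, it enters $p$ within $N$ steps. Otherwise its content is $s_i.u$ after $ru$, and it enters $p$ while $t^{N+1}$ is read. In both cases a later test must follow, a contradiction. Hence $u$ is a common word.

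Finally, apply Lemma~\ref{lem:binary}. The formulas for $\ell<\ell$ stay true when a path is extended at its beginning, and the formulas for $\ell\le\ell$ stay true on suffixes. So both directions carry over to the binary DFA.
\end{proof}

The two constructions together give the following strengthening of~\cite[Theorems 4.2 and 4.4]{RW}.

\begin{theorem}\label{thm:sc-main}
Each of the four problems, model checking on paths and on sets with and without synchronization, is \PSPACE{}-complete for some fixed next-free formula, even for strongly connected binary DFAs. The formula can be chosen in $\LLL^+(\Event)$ for both problems on sets, and in $\LLL^+(\Glob)$ for both synchronized problems. For the other four combinations of a problem and one of these two fragments, every fixed formula gives a problem solvable in polynomial time for strongly connected DFAs.
\end{theorem}
\begin{proof}
For model checking on paths, use Theorem~\ref{thm:sc-paths} with $|R|=1$. The other lower bounds are items 1, 4 and 5 of Theorem~\ref{thm:sc-sync}. The upper bounds are in Proposition~\ref{prop:easy}.
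\end{proof}

\section{\texorpdfstring{\NP{}}{NP}-complete constraints}\label{sec:np}

It remains to consider the last row of Table~\ref{tab:results}. For arbitrary DFAs, \CS{\orzp} is \PSPACE{}-complete for every fixed non-empty acyclic $R$. To see this, extend the DFA of Theorem~\ref{thm:sc-paths} by an unnamed sink and a third letter that sends all states to it. A word is synchronizing if and only if it contains this letter, and only the prefix before its first occurrence matters for the constraints. For this problem, strong connectivity does lower the complexity.

\begin{theorem}\label{thm:np}
For strongly connected DFAs, \CS{\orzp} and \CS{\orep} have the same yes-instances. For such DFAs they are solvable in time $2^{|R|}$ times a polynomial in the size of the input, and are \NP{}-complete if $R$ is a part of the input.
\end{theorem}
\begin{proof}
One inclusion follows from $\orep(w)\subseteq\orzp(w)$. For the other, let $Q.w=\{f\}$ and $R\subseteq\orzp(w)$. Call a path \emph{good} if it satisfies $\Glob(p\to\Event q)$ for all $(p,q)\in R$. The path from $f$ labeled by $w$ is good and ends in $f$. Among the good paths from $f$ to $f$, choose a path $\pi$ whose set $U$ of visited states is maximal.

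Suppose that $U\ne Q$. By strong connectivity, there is a transition from some $x\in U$ to some $x'\notin U$. Follow $\pi$ up to $x$, go to $x'$, read $w$, and then follow the whole of $\pi$. The last visit to each state of $U$ lies in the final copy of $\pi$. The last visit to any other visited state lies in the path from $x'$ labeled by $w$. Both of these paths are good, so the new path is good too. This contradicts the choice of $\pi$.

Hence $\pi$ visits all states, and so it satisfies $\Event(q\land\Glob\neg p)$ for all $(p,q)\in R$. If $v$ is its label, then $wv$ is synchronizing and $R\subseteq\orep(wv)$.

As observed in~\cite{Wolf,RW}, a strongly connected DFA is a yes-instance of \CS{\orep} if and only if it is synchronizing and some single path satisfies the constraints, since one can first synchronize to the start of that path. Such a path is found by a search in $Q\times2^R$, where the second component stores the pairs whose formulas hold for the path read so far. Finally, \CS{\orep} is \NP{}-complete for strongly connected DFAs by~\cite[Theorem 5.7]{RW}.
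\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

For a fixed next-free formula, model checking on sets is \PSPACE{}-complete unless it only asks which named states can be avoided at two consecutive moments. Restricting the DFA to be strongly connected and binary does not remove the hardness of any of the four model checking problems, although it does help for particular constraints.

We have not obtained a classification of all next-free formulas for the other three problems. The DFAs in Lemmas~\ref{lem:dominated} and~\ref{lem:ring} are in general not synchronizing, and on paths an additional active state imposes an additional obligation instead of hiding a missing one. Formulas with the next operator, and a classification of all formulas for strongly connected DFAs, also remain open.

Finally, the criterion in Theorem~\ref{thm:dichotomy} quantifies over all DFAs. A DFA on which the pair test errs can be found by enumeration if there is one. We do not know a computable bound on the size of a smallest such DFA, and hence whether one can decide on which side of the dichotomy a given formula lies.

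\end{document}
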